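\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\begin{frontmatter}

\title{Extremal $t$ processes: The effect of the degrees of freedom at fixed pairwise extremal coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the extremal $t$ model, the effect of the degree of freedom $\alpha$ on a pairwise extremal coefficient can be offset exactly by changing the correlation. We ask what $\alpha$ does once all pairs are offset in this way, and show that it acts through triples of sites with a positive kernel. Consequently, in any dimension and on any interval of values of $\alpha$ where the pairwise coefficients are attainable, the probability that some site exceeds a common threshold and the probability that all sites do are both nondecreasing in $\alpha$. For a class of correlation functions that includes the exponential model, this interval is shown to extend to $\alpha=\infty$, so that a Brown--Resnick process with the same pairwise coefficients exists and overstates both probabilities. Among extremal $t$ and Brown--Resnick processes whose pairwise coefficients lie strictly between $1$ and $2$, these coefficients and a single trivariate one determine the dependence structure.
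\end{abstract}

\end{frontmatter}

\section{Introduction}

\citet{opitz} found a spectral representation of the extremal $t$ process, in which the positive part of a Gaussian process is raised to a power $\alpha$, the degree of freedom. The family leads from the extremal Gaussian process of \citet{schlather} at $\alpha=1$ to the Brown--Resnick process \citep{kabluchko} at $\alpha=\infty$. Spatial models of this kind are commonly assessed through their pairwise extremal coefficients \citep{st,davison}. For each such coefficient, a change of $\alpha$ can be compensated by a change of the correlation. What is left of the effect of $\alpha$ after this compensation? In particular, \citet{opitz} suggests the Brown--Resnick process as a proxy when $\alpha$ is large. If the proxy is tuned to the correct pairwise coefficients, in which direction does it err?

The sign is not obvious, because a larger $\alpha$ weakens dependence while the larger correlations that compensate for it strengthen dependence. We show that the net effect is a sum of nonnegative contributions from triples of sites (Theorem \ref{th:formula}). As long as the prescribed pairwise coefficients remain attainable, increasing $\alpha$ therefore raises both the probability of at least one exceedance of a common threshold and the probability of a simultaneous exceedance (Theorem \ref{th:mono}). If the initial correlation function $\rho$ is such that $2\rho/(1+\rho)$ is positive semidefinite, the coefficients remain attainable up to $\alpha=\infty$ (Theorem \ref{th:exist}). With three sites, the attainable values of $\alpha$ always form an interval, and the trivariate coefficient identifies $\alpha$ (Corollary \ref{cor:ident}).

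The comparison results closest to ours keep $\alpha$ fixed. For finite $\alpha$ they follow from the inequality of \citet{slepian}. For $\alpha=\infty$, \citet{corradini} order H\"usler--Reiss distributions by their variograms, and \citet{ms} quantify this order by factorizing the derivative with respect to the variogram. \citet{sbs} construct extremal Gaussian and Brown--Resnick processes with identical pairwise coefficients, starting from a sufficiently small bounded variogram, and \citet{shyam} study which matrices of pairwise coefficients are attainable by $t$ copulas. To our knowledge, no ordering between models that share their pairwise coefficients but differ in $\alpha$ has been established, even for three sites.

Section 2 recalls the models and proves three lemmas. Section 3 contains the main results, and Section 4 discusses their use and their limits.

Throughout, $D=\{1,\dots,d\}$, and the letters $P$ and $T$ denote subsets of $D$ with two and three elements. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $x^+=\max(x,0)$. Correlation matrices $\Sigma=(\rho_{jk})$ of extremal $t$ models may be singular, but we always assume $|\rho_{jk}|<1$ for $j\neq k$. Variograms are finite and positive off the diagonal. These conventions say that all pairwise extremal coefficients lie in $(1,2)$.

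\section{Extreme value theory and auxiliary results}

\subsection{Spectral representations and extremal coefficients}

Let $\mathbf Z$ be a max-stable vector with unit Fr\'echet margins. Its extremal coefficients $\theta_A$, $A\subset D$, are defined by
\[
\P(Z_j\le z \text{ for all } j\in A)=\exp(-\theta_A/z)\qquad(z>0).
\]
By Corollary 3.1 of \citet{opitz}, the extremal $t$ model with parameters $\alpha\in(0,\infty)$ and $\Sigma$ has
\begin{equation}\label{eq:theta}
\theta_A=m_\alpha^{-1}\,\E\max_{j\in A}(W_j^+)^\alpha,\qquad \mathbf W\sim N(\mathbf 0,\Sigma),\quad m_\alpha=\E (W_1^+)^\alpha .
\end{equation}
By the model with $\alpha=\infty$ we mean the H\"usler--Reiss distribution, or the Brown--Resnick process in the spatial setting. Here $\theta_A=\E\max_{j\in A}\exp(X_j-\mathrm{Var}(X_j)/2)$ for a centered Gaussian vector $\mathbf X$, and the parameter is the variogram $\gamma_{jk}=\mathrm{Var}(X_j-X_k)$.

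For a pair $P$ we use the parametrizations
\[
\rho_P=\cos 2\beta_P\quad(0<\beta_P<\pi/2),\qquad \tau_P=\tan\beta_P,\qquad \lambda_P=1+\tau_P^2 ,
\]
and we drop the index when no confusion can arise.

\subsection{Gaussian orthant probabilities}

Suppose that $\Sigma$ is nonsingular. For $B\subset A$ put
\[
q_B^A(t)=\P(W_l\le t\text{ for all }l\in A\setminus B\mid W_j=t\text{ for all }j\in B).
\]
Let $U_{l|B}$ be the standardized residual of $W_l$ after regression on $(W_j)_{j\in B}$. Under the conditioning, the event $W_l\le t$ becomes $U_{l|B}\le \eta_{l|B}\,t$ with a constant $\eta_{l|B}$. The chain rule gives
\begin{equation}\label{eq:rec}
\frac{d}{dt}q_B^A(t)=\sum_{l\in A\setminus B}\eta_{l|B}\,\varphi(\eta_{l|B}t)\,q^A_{B\cup\{l\}}(t).
\end{equation}
With $P=\{j,k\}$ and $T=\{j,k,l\}$, the regression formulas yield $\eta_{k|j}=\tau_P$ and
\begin{equation}\label{eq:eta}
\eta_{l|P}=\frac{\tau_P(1+\rho_{jk}-\rho_{jl}-\rho_{kl})}{\sqrt{\det\Sigma_T}}
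=\frac{2\tau_P(\sin^2\beta_{jl}+\sin^2\beta_{kl}-\sin^2\beta_{jk})}{\sqrt{\det\Sigma_T}} .
\end{equation}
Factorizing the density of $(W_j,W_k,W_l)$ at $(t,t,t)$ shows that
\begin{equation}\label{eq:Q}
\lambda_P+\eta_{l|P}^2=Q_T:=\mathbf 1^{\top}\Sigma_T^{-1}\mathbf 1 ,
\end{equation}
whichever pair $P\subset T$ is chosen. In our notation, the identity of \citet{plackett} reads
\begin{equation}\label{eq:plackett}
\frac{\partial}{\partial\beta_P}q_\emptyset^A(t)=-2\varphi(t)\varphi(\tau_Pt)\,q_P^A(t)\qquad(P\subset A).
\end{equation}

Let $R$ be independent of $\mathbf W$ with density $t^\alpha\varphi(t)/m_\alpha$ on $(0,\infty)$, so that $R^2\sim\chi^2_{\alpha+1}$. Splitting \eqref{eq:theta} according to the maximal component gives
\begin{equation}\label{eq:split}
\theta_A=\sum_{j\in A}\E\, q^A_{\{j\}}(R)=\sum_{j\in A}\P\big(U_{k|j}\le\tau_{jk}R\text{ for all }k\in A\setminus\{j\}\big).
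\end{equation}
This formula also holds for singular $\Sigma$, since ties have probability zero. It implies the H\"usler--Reiss limit of \citet{nik} in the following form:
\begin{equation}\label{eq:limit}
\text{if $\alpha\to\infty$ and $4\alpha\tau_P^2\to\gamma_P$ for all $P$, then }\theta_A(\alpha,\Sigma)\to\theta_A(\infty,\gamma).
\end{equation}
Indeed, $\tau_{jk}R\to\sqrt{\gamma_{jk}}/2$ in probability, and the correlation of $U_{k|j}$ and $U_{l|j}$ tends to $(\gamma_{jk}+\gamma_{jl}-\gamma_{kl})/(2\sqrt{\gamma_{jk}\gamma_{jl}})$. The limit of \eqref{eq:split} is thus $\sum_{j\in A}\P(X_k-X_j\le\gamma_{jk}/2\text{ for all }k\in A)$, which equals $\theta_A(\infty,\gamma)$ by exponential tilting.

\subsection{Matched families}

For a pair, \eqref{eq:split} and polar coordinates give
\[
\theta_P=2\,t_{\alpha+1}\big(\sqrt{\alpha+1}\,\tau_P\big)=1+F_\alpha(\beta_P),\qquad
F_\alpha(\beta)=\frac{\int_0^\beta\cos^\alpha x\,dx}{\int_0^{\pi/2}\cos^\alpha x\,dx},
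\]
where $t_{\alpha+1}$ is Student's distribution function. For $\alpha=\infty$ we have $\theta_P=2\Phi(\sqrt{\gamma_P}/2)$. Prescribed values $\theta_P\in(1,2)$ therefore determine a candidate matrix $\Sigma(\alpha)$ for each finite $\alpha$, smooth in $\alpha$, and a candidate variogram $\gamma$. Student quantiles converge to normal quantiles, so $4\alpha\tau_P(\alpha)^2\to\gamma_P$.

\begin{definition}[Matched family]
The values $(\theta_P)$ are \emph{attainable} at $\alpha\in(0,\infty]$ if the candidate is a correlation matrix (a variogram if $\alpha=\infty$). The resulting models form the \emph{matched family}.
\end{definition}

At fixed $\theta_P$ we have $d\beta_P/d\alpha=-v_\alpha(\beta_P)$, where $v_\alpha=\partial_\alpha F_\alpha/\partial_\beta F_\alpha$.

\begin{lemma}\label{lem:v}
For $\alpha\in(0,\infty)$, the function $v_\alpha(\beta)/\beta$ is positive and strictly decreasing on $(0,\pi/2)$.
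\end{lemma}

\begin{proof}
Differentiation gives
\[
v_\alpha(\beta)\cos^\alpha\beta=\int_0^\beta(c+\log\cos x)\cos^\alpha x\,dx,
\]
where $c>0$ makes the integral vanish at $\beta=\pi/2$. The integrand changes sign once, from positive to negative, so $v_\alpha>0$.

For $k>0$, the function $N(\beta)=(v_\alpha(\beta)-k\beta)\cos^\alpha\beta$ tends to zero at $0$ and at $\pi/2$. Its derivative is $n(\beta)\cos^\alpha\beta$, where
\[
n(\beta)=c-k+\log\cos\beta+k\alpha\beta\tan\beta,\qquad
n'(\beta)=\Big[k\alpha\Big(1+\frac{2\beta}{\sin2\beta}\Big)-1\Big]\tan\beta .
\]
The bracket is strictly increasing. Hence $n$ is constant on no interval, and it cannot take the signs $-,+,-$ in this order. If $v_\alpha(\beta_1)/\beta_1<k<v_\alpha(\beta_2)/\beta_2$ for some $\beta_1<\beta_2$, then $N(\beta_1)<0<N(\beta_2)$, and the mean value theorem produces exactly these signs. Thus $v_\alpha(\beta)/\beta$ is nonincreasing. If it were equal to $k$ on an interval, $n$ would vanish there.
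\end{proof}

\subsection{Two further inequalities}

Fix $\alpha\in(0,\infty)$ and put $a=\alpha/2$ and $b=(\alpha+1)/2$. The variable $Y=R^2/2$ has the gamma density $g(y)=y^{b-1}e^{-y}/\Gamma(b)$. For $y,\lambda>0$ define
\begin{align*}
\kappa(y)&=\int_0^1\!\!\int_0^\infty(1-x)^{b-1}e^{-w}\frac{y}{xy+w}\,dw\,dx,\\
\bar\kappa(\lambda)&=\frac{\lambda^a}{\Gamma(a)}\int_0^\infty x^{a-1}e^{-\lambda x}\kappa(x)\,dx,\\
J(\lambda,y)&=\int_y^\infty x^{a-1}e^{-\lambda(x-y)}\big[\kappa(x)-\bar\kappa(\lambda)\big]dx .
\end{align*}
The function $\kappa$ is finite, positive, increasing and concave. Hence $\kappa(y)\le\kappa(1)\max(1,y)$, and the last two integrals converge absolutely.

\begin{lemma}\label{lem:gamma}
\begin{itemize}
\item[(i)] $\partial_\alpha\P(Y>y)=\frac12 g(y)\kappa(y)$.
\item[(ii)] There is a nonzero positive measure $\sigma$ on $(0,\infty)$ with $\bar\kappa(\lambda)=\int(\lambda+\xi)^{-1}\sigma(d\xi)$.
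\item[(iii)] For each $y>0$, the ratio $J(\lambda,y)/\bar\kappa(\lambda)$ is positive and nonincreasing in $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The derivative $\partial_b\P(Y>y)$ is the covariance of $\log Y$ and the indicator of $\{Y>y\}$, so it is bounded in $y$, locally uniformly in $b$. Its Laplace transform is therefore
\[
\partial_b\,\frac{1-(1+\zeta)^{-b}}{\zeta}=(1+\zeta)^{-b}\,\frac{\log(1+\zeta)}{\zeta}.
\]
This is the transform of the convolution of $g$ with the exponential integral $E_1(x)=e^{-x}\int_0^\infty e^{-w}(x+w)^{-1}dw$. The convolution equals
\[
g(y)\int_0^y(1-x/y)^{b-1}e^xE_1(x)\,dx=g(y)\kappa(y),
\]
and $db/d\alpha=1/2$.

(ii) If $G$ is a standard gamma variable with shape $a$, then
\[
\bar\kappa(\lambda)=\E\,\kappa(G/\lambda)=\E\int_0^1\!\!\int_0^\infty(1-x)^{b-1}e^{-w}\frac{G/w}{\lambda+xG/w}\,dw\,dx .
\]
This has the required form with $\xi=xG/w$.

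(iii) For positive $\zeta\ne\lambda$, Fubini's theorem and the definition of $\bar\kappa$ give
\begin{align*}
\int_0^\infty e^{-\zeta y}J(\lambda,y)\,dy
&=\int_0^\infty x^{a-1}\big[\kappa(x)-\bar\kappa(\lambda)\big]\frac{e^{-\zeta x}-e^{-\lambda x}}{\lambda-\zeta}\,dx\\
&=\frac{\Gamma(a)}{\zeta^a}\,\frac{\bar\kappa(\zeta)-\bar\kappa(\lambda)}{\lambda-\zeta}
=\frac{\Gamma(a)}{\zeta^a}\int\frac{\sigma(d\xi)}{(\zeta+\xi)(\lambda+\xi)} .
\end{align*}
By uniqueness of Laplace transforms of continuous functions,
\[
J(\lambda,y)=\int\psi_y(\xi)\,\frac{\sigma(d\xi)}{\lambda+\xi},\qquad \psi_y(\xi)=\int_0^yx^{a-1}e^{-\xi(y-x)}dx .
\]
Thus $J(\lambda,y)/\bar\kappa(\lambda)$ is the mean of the positive, bounded, decreasing function $\psi_y$ under the probability measure proportional to $\sigma(d\xi)/(\lambda+\xi)$. Passing from $\lambda$ to $\lambda'>\lambda$ reweights this measure by $(\lambda+\xi)/(\lambda'+\xi)$, which increases in $\xi$. An increasing and a decreasing function have nonpositive covariance, so the mean does not increase.
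\end{proof}

The constants $\eta_{l|P}$ in \eqref{eq:eta} can be negative. The next lemma will show that a negative term is outweighed by the other two pairs of the same triple.

\begin{lemma}\label{lem:tri}
Let $\beta_1,\beta_2,\beta_3\in(0,\pi/2)$ satisfy the strict triangle inequalities, and put $x_i=\sin^2\beta_i$. For every positive nonincreasing function $k$,
\[
\sum_{i=1}^3k(\beta_i)\,\beta_i\tan\beta_i\,(x_1+x_2+x_3-2x_i)>0 .
\]
\end{lemma}

\begin{proof}
Let $\beta_3$ be the largest angle. The first two terms are positive, so we may assume $x_3>x_1+x_2$. Then $x_1+x_2<1$, that is, $\beta_1+\beta_2<\pi/2$. Replacing $k(\beta_1)$ and $k(\beta_2)$ by $k(\beta_3)$ does not increase the sum, so we may also assume $k=1$.

Write $\beta\tan\beta=h(\sin^2\beta)$, where $h(x)=\sqrt x\arcsin(\sqrt x)/\sqrt{1-x}$ is a power series in $x$ with nonnegative coefficients. The sum is the value at $x=x_3$ of
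\[
\Psi(x)=h(x_1)(x+x_2-x_1)+h(x_2)(x+x_1-x_2)-h(x)(x-x_1-x_2).
\]
On the interval $[x_1+x_2,\sin^2(\beta_1+\beta_2)]$, which contains $x_3$ in its interior, $\Psi$ is concave because $h$ is increasing and convex. It is positive at the left endpoint.

For the right endpoint, let $s_1=\sin\beta_1$, $s_2=\sin\beta_2$ and $s=\sin(\beta_1+\beta_2)$. These are the sides of a plane triangle with angles $\beta_1$, $\beta_2$ and $\pi-\beta_1-\beta_2$. By the law of cosines, the three linear factors in $\Psi(s^2)$ are $2s_2s\cos\beta_1$, $2s_1s\cos\beta_2$ and $2s_1s_2\cos(\beta_1+\beta_2)$. Hence
\[
\Psi(s^2)=2s_1s_2s\,[\beta_1+\beta_2-(\beta_1+\beta_2)]=0,
\]
and concavity gives $\Psi(x_3)>0$.
\end{proof}

\section{Main results}

We first differentiate the extremal coefficients in the coordinates $\alpha$ and $(\theta_P)$. A dot denotes the derivative along a path. The first sum in \eqref{eq:main} is a consequence of Plackett's identity, and its H\"usler--Reiss counterpart appears in \citet{ms}. The new part is the second sum and its sign.

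\begin{theorem}[Third-order formula]\label{th:formula}
Let $u\mapsto(\alpha(u),\Sigma(u))$ be a continuously differentiable path with $\alpha(u)\in(0,\infty)$ and $\Sigma(u)$ nonsingular. Then, for every $A\subset D$,
\begin{equation}\label{eq:main}
\dot\theta_A=\sum_{P\subset A}p_P^A\,\dot\theta_P+\dot\alpha\sum_{T\subset A}\int_0^\infty H_T(t)\,q_T^A(t)\,dt .
\end{equation}
Here $0\le p_P^A\le1$, and $H_T$ is an integrable, strictly positive function on $(0,\infty)$ that depends only on $\alpha$ and $\Sigma_T$.
\end{theorem}

\begin{proof}
Put $\omega_P(t)=g(t^2/2)\varphi(\tau_Pt)$. We have $g(t^2/2)=t^{\alpha-1}\varphi(t)/m_\alpha$, and the substitution $y=t^2/2$ gives
\begin{equation}\label{eq:omega}
\omega_P(t)\,dt=Cy^{a-1}e^{-\lambda_Py}\,dy,\qquad C=\big(2\sqrt\pi\,\Gamma(b)\big)^{-1}.
\end{equation}
By \eqref{eq:split} and \eqref{eq:rec},
\[
\theta_A=\sum_{j\in A}q^A_{\{j\}}(0)+\sum_{P\subset A}\int_0^\infty2\tau_P\varphi(\tau_Pt)\,q_P^A(t)\,\P(R>t)\,dt .
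\]
We differentiate this in $\alpha$ using Lemma \ref{lem:gamma}(i). We also differentiate $\theta_A=\alpha m_\alpha^{-1}\int_0^\infty t^{\alpha-1}(1-q^A_\emptyset(t))\,dt$ in $\beta_P$ using \eqref{eq:plackett}. The Gaussian factors justify both differentiations under the integral, and we obtain the continuous partial derivatives
\begin{equation}\label{eq:partials}
\frac{\partial\theta_A}{\partial\alpha}=\sum_{P\subset A}\tau_P\int_0^\infty\omega_P(t)\kappa(t^2/2)q_P^A(t)\,dt,\qquad
\frac{\partial\theta_A}{\partial\beta_P}=2\alpha\int_0^\infty\omega_P(t)q_P^A(t)\,dt .
\end{equation}
For $A=P$ we have $q_P^P=1$. In view of \eqref{eq:omega}, this gives
\begin{equation}\label{eq:v}
\dot\theta_P=\big(\dot\alpha\,\tau_P\bar\kappa(\lambda_P)+2\alpha\dot\beta_P\big)\int_0^\infty\omega_P(t)\,dt,
\qquad v_\alpha(\beta)=\frac{\tau\,\bar\kappa(\lambda)}{2\alpha}.
\end{equation}
Define $p_P^A=\int\omega_Pq_P^A/\int\omega_P\in[0,1]$. Then \eqref{eq:partials} and \eqref{eq:v} yield
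\begin{equation}\label{eq:rest}
\dot\theta_A-\sum_{P\subset A}p_P^A\dot\theta_P
=\dot\alpha\sum_{P\subset A}\tau_P\int_0^\infty\omega_P(t)\big[\kappa(t^2/2)-\bar\kappa(\lambda_P)\big]q_P^A(t)\,dt .
\end{equation}

Next we integrate by parts. The bounded function
\[
L_P(t)=\int_t^\infty\omega_P(x)\big[\kappa(x^2/2)-\bar\kappa(\lambda_P)\big]dx=Ce^{-\lambda_Pt^2/2}J(\lambda_P,t^2/2)
\]
vanishes at $0$ and at $\infty$. By \eqref{eq:rec}, the integral in \eqref{eq:rest} therefore equals
\[
\sum_{l\in A\setminus P}\int_0^\infty L_P(t)\,\eta_{l|P}\,\varphi(\eta_{l|P}t)\,q^A_{P\cup\{l\}}(t)\,dt .
\]
Collect the three terms with $P\cup\{l\}=T$. They share the factor $q_T^A(t)$ and, by \eqref{eq:Q}, the factor $\exp(-Q_Tt^2/2)$. Label the pairs in $T$ by $i=1,2,3$ and put $x_i=\sin^2\beta_i$. Using \eqref{eq:eta}, we arrive at \eqref{eq:main} with the integrable kernel
\[
H_T(t)=\frac{\exp(-Q_Tt^2/2)}{\pi\,\Gamma(b)\sqrt{2\det\Sigma_T}}\sum_{i=1}^3\tau_i^2J(\lambda_i,t^2/2)\,(x_1+x_2+x_3-2x_i).
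\]

It remains to prove positivity. By \eqref{eq:v}, we can write $\tau^2J(\lambda,y)=k(\beta)\,\beta\tan\beta$ with
\[
k(\beta)=2\alpha\,\frac{v_\alpha(\beta)}{\beta}\,\frac{J(\lambda,y)}{\bar\kappa(\lambda)},\qquad\lambda=1+\tan^2\beta .
\]
Lemmas \ref{lem:v} and \ref{lem:gamma}(iii) show that $k$ is positive and decreasing. The numbers $2\beta_i$ are the angles between three linearly independent unit vectors, so they satisfy the strict triangle inequalities. Lemma \ref{lem:tri} now gives $H_T(t)>0$.
\end{proof}

Since $H_T$ does not depend on $A$, the formula controls the whole law of the exceedance set $K_z=\{j\in D: Z_j>z\}$. For a real function $f$ on the subsets of $D$, put $\Delta_jf(K)=f(K\cup\{j\})-f(K\setminus\{j\})$ and $\Delta_{\{j,k,l\}}=\Delta_j\Delta_k\Delta_l$. Let $\mathcal F_3$ be the class of $f$ with $\Delta_Tf\ge0$ for all triples $T$. For every $A$, this class contains the indicator of $\{K\cap A\ne\emptyset\}$ and the indicator of $\{K\supset A\}$. It also contains every function of $|K|$ with nonnegative third differences, which corresponds to the $3$-convex order of \citet{denuit} for the number of exceedances.

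\begin{theorem}[Monotonicity in the degree of freedom]\label{th:mono}
\begin{itemize}
\item[(a)] Consider a continuously differentiable path of extremal $t$ models, with singular matrices allowed. If $\alpha$ and all $\theta_P$ are nondecreasing along the path, then so is every $\theta_A$.
\item[(b)] Suppose that $(\theta_P)$ is attainable throughout an interval $I\subset(0,\infty]$. In the matched family, $\E f(K_z)$ is nondecreasing in $\alpha\in I$ for all $f\in\mathcal F_3$ and $z>0$. In particular, the quantities
\begin{equation}\label{eq:three}
\theta_A,\qquad\P\Big(\max_{j\in A}Z_j>z\Big),\qquad\P\Big(\min_{j\in A}Z_j>z\Big)
\end{equation}
are nondecreasing on $I$.
\item[(c)] If in (b) the matrix $\Sigma(\alpha)$ is nonsingular in the interior of $I$, then $\E f(K_z)$ is strictly increasing unless all $\Delta_Tf$ vanish. In particular, the quantities \eqref{eq:three} are then strictly increasing whenever $|A|\ge3$.
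\end{itemize}
\end{theorem}

\begin{proof}
Assume first that $\alpha$ is finite and the matrices are nonsingular. Then (a) follows from \eqref{eq:main}.

For (b), let $e_A(K)$ be the indicator of $\{K\cap A=\emptyset\}$. By inclusion--exclusion, every $f$ has the form $\sum_Ac_Ae_A$. We have $\E e_A(K_z)=\exp(-\theta_A/z)$. Moreover, $\Delta_Te_A=-e_{A\setminus T}$ if $T\subset A$, and $\Delta_Te_A=0$ otherwise. Let $K_{T,t}$ be independent of $\mathbf Z$, with the conditional law of $\{l\notin T:W_l>t\}$ given that $W_j=t$ for all $j\in T$. For $T\subset A$,
\[
\E\big[e_T(K_z)\,\Delta_Te_A(K_z\cup K_{T,t})\big]=-\exp(-\theta_A/z)\,q_T^A(t).
\]
By \eqref{eq:main} and linearity, along any path as in Theorem \ref{th:formula},
\begin{equation}\label{eq:f}
\frac{d}{du}\E f(K_z)=\frac{\dot\alpha}{z}\sum_T\int_0^\infty H_T(t)\,\E\big[e_T(K_z)\,\Delta_Tf(K_z\cup K_{T,t})\big]dt+\delta,
\end{equation}
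where $|\delta|\le z^{-1}\sum_A|c_A|\sum_P|\dot\theta_P|$. In a matched family $\delta=0$, which proves (b). The set $K_z$ is empty with positive probability, and $K_{T,t}$ equals each subset of $D\setminus T$ with positive probability. This proves (c).

For singular matrices, use the path $(1-\varepsilon)\Sigma(u)+\varepsilon\,\mathrm{Id}$. As $\varepsilon\to0$, all its extremal coefficients converge to those of the original path. Its derivatives $\dot\theta_P$ converge locally uniformly in $u$, because $\theta_P$ is smooth in $(\alpha,\rho_P)$. Drop the nonnegative sums over triples from \eqref{eq:main} and \eqref{eq:f}, integrate in $u$ and let $\varepsilon\to0$. This gives (a) and (b). Finally, the statements extend to the endpoints of $I$ by continuity, which at $\alpha=\infty$ is \eqref{eq:limit}.
\end{proof}

A nonsingular $\Sigma$ always lies in a matched family over some open interval of $\alpha$. For spatial modeling one needs an interval that serves all finite sets of sites at once. The next result provides one that reaches the Brown--Resnick process. As in \citet{sbs}, positive definiteness is obtained from power series with nonnegative coefficients. Their transformations lower the degree of freedom, whereas ours raise it.

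\begin{theorem}[Matched families of processes]\label{th:exist}
Consider an extremal $t$ process on a set $S$ with degree of freedom $\alpha_0\in(0,\infty)$ and correlation function $\rho$. Assume that
\begin{equation}\label{eq:class}
r=\frac{2\rho}{1+\rho}\quad\text{is positive semidefinite.}
\end{equation}
Then the following hold.
\begin{itemize}
\item For each $\alpha\in(\alpha_0,\infty)$ there is an extremal $t$ process with degree of freedom $\alpha$ and the same pairwise extremal coefficients. There is also a Brown--Resnick process with these coefficients.
\item For every finite set $A$ of at least three sites, the quantities \eqref{eq:three} are strictly increasing in $\alpha\in[\alpha_0,\infty]$.
\end{itemize}
Condition \eqref{eq:class} holds for $\rho=\exp(-\sqrt{\gamma_0})$ and for $\rho=(1+\gamma_0)^{-1}$, where $\gamma_0$ is any variogram.
\end{theorem}

\begin{proof}
Fix finitely many sites. Note that $r=1-\tau^2=2-\lambda$. By \eqref{eq:v} and Lemma \ref{lem:gamma}(ii), the matched value of each off-diagonal entry of $r$ solves $dr/d\alpha=V_\alpha(r)$, where
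\[
V_\alpha(r)=2\tau\lambda\,v_\alpha(\beta)=\frac1\alpha\int\frac{(1-r)(2-r)}{2+\xi-r}\,\sigma(d\xi)
\]
and $\sigma$ depends on $\alpha$. For $|r|\le1$, the integrand equals
\[
1-\xi-r+\frac{\xi(1+\xi)}{2+\xi-r}
=\frac{2}{2+\xi}-\frac{4+3\xi}{(2+\xi)^2}\,r+\sum_{n\ge2}\frac{\xi(1+\xi)}{(2+\xi)^{n+1}}\,r^n .
\]
Thus $V_\alpha(1)=0$, and the only negative Taylor coefficient of $V_\alpha$ is the linear one. Its absolute value is at most $3\bar\kappa(2)/\alpha=6v_\alpha(\pi/4)$, which is bounded on every compact interval $[\alpha_0,\alpha_1]$.

For a sufficiently small step size $\varepsilon$, each Euler step $r\mapsto r+\varepsilon V_\alpha(r)$ on this interval is therefore a power series with nonnegative coefficients that sum to one. By the Schur product theorem, its entrywise application preserves positive semidefinite matrices with unit diagonal. The function $V_\alpha(r)$ is smooth on $\{\alpha>0,\ r<1\}$, and the exact off-diagonal solutions stay in this region, so the Euler scheme converges. Hence the matrix $r(\alpha)$ is positive semidefinite for all $\alpha\ge\alpha_0$. So is
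\[
\Sigma(\alpha)=\frac{r(\alpha)}{2-r(\alpha)}=\sum_{n\ge1}2^{-n}r(\alpha)^n,
\]
where all operations are entrywise.

A null vector of $\Sigma(\alpha)$ is a null vector of every entrywise power $r(\alpha)^n$, $n\ge1$. The off-diagonal entries of $r(\alpha)$ differ from $1$, so polynomial interpolation expresses the identity matrix as a linear combination of these powers. Hence $\Sigma(\alpha)$ is nonsingular. Furthermore, $\gamma=\lim_{\alpha\to\infty}4\alpha(1-r(\alpha))$ is a limit of variograms and thus a variogram. All these transformations act entrywise, so they are consistent across finite subsets of $S$. This proves the first assertion, and the second follows from Theorem \ref{th:mono}(c).

For the examples, recall from Schoenberg's theorem that $(1+c\gamma_0)^{-1}$ and $\exp(-c\sqrt{\gamma_0})$ are positive semidefinite for all $c>0$ \citep[Chapter 3]{bcr}. If $\rho=(1+\gamma_0)^{-1}$, then $r=(1+\gamma_0/2)^{-1}$. If $\rho=\exp(-\sqrt{\gamma_0})$, then
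\[
r=\frac{\exp(-\sqrt{\gamma_0}/2)}{\cosh(\sqrt{\gamma_0}/2)}
=\exp(-\sqrt{\gamma_0}/2)\prod_{n\ge0}\Big(1+\frac{\gamma_0}{(2n+1)^2\pi^2}\Big)^{-1},
\]
a product of positive semidefinite kernels.
\end{proof}

In every dimension and with any range parameter, the examples include the powered exponential models $\exp(-\|\mathbf h\|^{c})$ with $0<c\le1$ and the Cauchy models $(1+\|\mathbf h\|^{c})^{-c'}$ with $0<c\le2$ and $0<c'\le1$. Stationarity and isotropy are inherited by the matched processes. The next result needs no condition such as \eqref{eq:class}.

\begin{corollary}[Identification from one triple]\label{cor:ident}
For $d=3$, the set of $\alpha\in(0,\infty]$ at which given $\theta_{12},\theta_{13},\theta_{23}\in(1,2)$ are attainable is an interval, possibly empty or a single point, and $\theta_{123}$ is strictly increasing on it. Consequently, among extremal $t$ and Brown--Resnick processes with unit Fr\'echet margins and pairwise coefficients in $(1,2)$, the pairwise coefficients and the coefficient of any one triple of sites determine all finite-dimensional distributions.
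\end{corollary}

\begin{proof}
Label the pairs by $i=1,2,3$ so that the third has the largest coefficient, and hence the largest angle $\beta_3(\alpha)$ for every $\alpha$. Three unit vectors with mutual angles $2\beta_i$ exist if and only if
\begin{equation}\label{eq:sph}
(\beta_1+\beta_2)/\beta_3\ge1\qquad\text{and}\qquad\beta_1+\beta_2+\beta_3\le\pi,
\end{equation}
and they are linearly independent if both inequalities are strict. As $\alpha\to\infty$, the ratio tends to $(\sqrt{\gamma_1}+\sqrt{\gamma_2})/\sqrt{\gamma_3}$, which is at least $1$ if $\gamma$ is a variogram.

By Lemma \ref{lem:v}, the sum in \eqref{eq:sph} is strictly decreasing in $\alpha$, and
\[
\frac{d}{d\alpha}\log\frac{\beta_i}{\beta_3}=\frac{v_\alpha(\beta_3)}{\beta_3}-\frac{v_\alpha(\beta_i)}{\beta_i}\le0,
\]
with strict inequality if $\beta_i<\beta_3$. So the ratio in \eqref{eq:sph} is either strictly decreasing or identically $2$. Both inequalities in \eqref{eq:sph} are therefore strict at every $\alpha$ strictly between two attainable values, and Theorem \ref{th:mono}(c) applies. In particular, one triple determines $\alpha$. The pairwise coefficients then determine the correlation function or the variogram.
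\end{proof}

Finally, we obtain inequalities of Slepian type between models with different degrees of freedom.

\begin{corollary}[Comparison across degrees of freedom]\label{cor:comp}
Consider two models on $D$. The first has degree of freedom $\alpha_0$, correlations $\rho$ and coefficients $\theta$. The second has degree of freedom $\alpha_1\in(\alpha_0,\infty]$, correlations $\rho'$ or variogram $\gamma'$, and coefficients $\theta'$. Suppose that $\theta_P\le\theta'_P$ for all pairs and that one of the following conditions holds:
\begin{itemize}
\item[(i)] $\rho$ satisfies \eqref{eq:class};
\item[(ii)] $1-\rho'$, or $\gamma'$ if $\alpha_1=\infty$, is a constant multiple of $1-\rho$;
\item[(iii)] $d=3$.
\end{itemize}
Then $\theta_A\le\theta'_A$ for all $A\subset D$.
\end{corollary}

\begin{proof}
For two models with the same degree of freedom, ordered pairwise coefficients imply ordered coefficients. For finite $\alpha$ this is Theorem \ref{th:mono}(a) along a line segment of correlation matrices. For $\alpha=\infty$, apply \eqref{eq:limit} to the correlations $\exp(-\gamma/(2\alpha))$. We call this the comparison at fixed $\alpha$.

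(i) Pass from $\alpha_0$ to $\alpha_1$ by Theorem \ref{th:exist}, and compare at fixed $\alpha_1$.

(ii) Let $P_0$ be a pair with the smallest correlation, and let $\beta_0(\alpha)$, $\alpha\ge\alpha_0$, be the angle that keeps $\theta_{P_0}$ fixed. Put $c(\alpha)=\sin^2\beta_0(\alpha)/\sin^2\beta_0(\alpha_0)\in(0,1]$ and consider the correlation matrices with entries $1-c(\alpha)(1-\rho_{jk})$. Along this path $\sin\beta_P/\sin\beta_0$ is constant, so \eqref{eq:v} gives
\[
\frac{d\beta_P}{d\alpha}+v_\alpha(\beta_P)=\frac{\tau_P}{2\alpha}\big[\bar\kappa(\lambda_P)-\bar\kappa(\lambda_{P_0})\big]\ge0,
\]
because $\bar\kappa$ is decreasing and $\lambda_P\le\lambda_{P_0}$. All $\theta_P$, and hence all $\theta_A$, are nondecreasing along the path. Its endpoint at $\alpha_1$, taken in the sense of \eqref{eq:limit} if $\alpha_1=\infty$, again has the proportional form in (ii). Since $\theta_{P_0}\le\theta'_{P_0}$, its constant is no larger than that of the second model. The comparison at fixed $\alpha_1$ completes the argument.

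(iii) Let $\beta_i$ and $\beta_i'\ge\beta_i$ be the angles that produce $(\theta_P)$ and $(\theta'_P)$ at the degree of freedom $\alpha_0$. By the proof of Corollary \ref{cor:ident}, the $\beta_i'$ satisfy the triangle inequalities. If $\sum_i\beta'_i\le\pi$, then $(\theta_P')$ is attainable at $\alpha_0$. We compare at fixed $\alpha_0$ and apply Corollary \ref{cor:ident}.

Otherwise, the segment from $(\beta_i)$ to $(\beta_i')$ contains a point with $\sum_i\beta_i''=\pi$. This point defines a model at $\alpha_0$ with coefficients $\theta''$. Its three unit vectors are coplanar and contain the origin in their convex hull, so $\min_jW_j^+=0$ almost surely. In any trivariate model, $\theta_{123}-\sum_P\theta_P+3$ is the expected minimum of the three nonnegative spectral variables. Therefore
\[
\theta_{123}\le\theta''_{123}=\sum_P\theta''_P-3\le\sum_P\theta'_P-3\le\theta'_{123}.\qedhere
\]
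\end{proof}

\section{Discussion}

At fixed pairwise coefficients, the number of exceedances $|K_z|$ has fixed mean and variance, and Theorem \ref{th:mono} shows that its third moment is nondecreasing in $\alpha$. The degree of freedom thus acts as a skewness parameter for this number. Under condition \eqref{eq:class}, the matched Brown--Resnick proxy is conservative both for the largest and for the smallest value over a finite set of sites. For sample-continuous processes, the weak inequalities for maxima extend to compact regions by approximation with finite sets.

The effect can be substantial. Take the extremal Gaussian model with $\Sigma=\mathrm{Id}$, so that $\theta_P=1+\sqrt2/2$. For $d=3$, the tail dependence coefficient $\lim_{z\to\infty}z\,\P(\min_jZ_j>z)=\theta_{123}-3\sqrt2/2$ is about $0.105$ at $\alpha=1$ and about $0.167$ in the matched model at $\alpha=\infty$. For general $d$ and finite $\alpha\ge1$, the matched matrices have a common correlation $\rho(\alpha)\in[0,1)$, and \eqref{eq:theta} gives
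\[
\theta_D\sim m_\alpha^{-1}\big[2(1-\rho(\alpha))\log d\big]^{\alpha/2}\qquad(d\to\infty).
\]
The ratio of the extremal coefficients of two matched models is therefore unbounded in $d$.

By Corollary \ref{cor:ident}, the value of $\alpha$ can be recovered from the law of the exceedance indicators at three sites and one threshold, with no parametric assumption on the correlations. Since $H_T>0$, it depends smoothly on the four extremal coefficients wherever $\alpha$ is finite and $\Sigma_T$ is nonsingular. A test of the Brown--Resnick model against finite $\alpha$ that is based on these coefficients can be taken one-sided.

Two limitations remain. First, our inequalities concern a common threshold on the standardized scale, and they do not order the full dependence functions. Second, a matched family can terminate: if $\beta_3=\beta_1+\beta_2$ for some triple, the proof of Corollary \ref{cor:ident} shows that no larger $\alpha$ is attainable. Our method needs a path of valid models, much as the theorem of \citet{csikos} on unions of balls needs a continuous motion of the centers. We do not know whether Corollary \ref{cor:comp} remains true for $d\ge4$ without condition (i) or (ii).

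\end{document}
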